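\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\hX}{\mathbb{X}}
\newcommand{\hS}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{\Large\bf Randomized Load Balancing with Nonconvex Constraints: A Short Convergence Proof with Application to Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electric vehicle that must charge along a fixed pattern can choose only its starting time, which makes the scheduling of a fleet a nonconvex problem. Gan, Topcu, and Low gave a distributed randomized algorithm for this problem. They showed that it converges almost surely to its set of stationary profiles, that these are the Nash equilibria of a game, and that all of them are nearly optimal.

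We give a simpler proof of these results in their full generality. The distribution that a load selects is compared with a coin toss between staying put and playing a best response. This shows that each iteration lowers the expected objective by at least a constant times the squared Nash gap, and summing over iterations proves convergence. No invariance principle, martingale convergence theorem, convex hull, or optimality condition is needed.
\end{abstract}

\section{Introduction}
An electric vehicle (EV) is usually parked for longer than it takes to charge, so a fleet of EVs can be steered toward the hours when other demand is low. If each battery must follow a fixed charging pattern, the admissible schedules form a nonconvex set. Moreover, identical EVs that react deterministically to a common signal all pick the same hours and create a new peak.

Gan, Topcu, and Low \cite{GTL14} break this symmetry by letting each EV sample its next schedule from a suitably chosen distribution. Their main theorem \cite[Theorem 5]{GTL14} says that stationary profiles exist and that the iterates approach the set of these profiles almost surely, even when the constraint sets are infinite. Our purpose is to prove this theorem more simply, together with the results that describe the limit.

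\subsection*{Literature review}
For convex constraints, a distributed gradient projection method is analyzed in \cite{GTL13}. Randomization was introduced for discrete charging rates in \cite{GTL12} and developed in \cite{GTL14}. The latter is the closest work to ours, and we know of no later proof of its main theorem. From it we keep the use of the objective as a Lyapunov function, the treatment of cross terms by independence and a weighted arithmetic--geometric mean inequality, and the calculation behind the suboptimality bound.

Our other ingredients come from game theory and optimization. The underlying game is a potential game \cite{MS96}, a structure used for EV charging in \cite{BLH}, and our gap function is of Nikaid\^o--Isoda type \cite{NI55}. Splitting a simultaneous move into unilateral gains and an interference term is familiar from congestion games \cite{ABFH} and parallel coordinate descent \cite{BKBG11}. Bounding a proximal step by testing points on a segment is a standard device \cite{Nes13}, and descent in terms of a gap is the usual way to analyze the Frank--Wolfe method \cite{Jag13,LJ16}. A coin toss between the current action and a best response is the basic step in the stochastic Frank--Wolfe algorithm of Bonnans et al.\ \cite{BLOPW}. That is a different algorithm, and here the coin toss serves only as a competitor in the analysis. Our proofs invoke no result from any of these papers.

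\subsection*{Summary of contributions}
First, we derive the main theorem of \cite{GTL14}, including finite termination for finite constraint sets, from one descent inequality (Proposition \ref{prop: descent} and Theorem \ref{thm: convergence}). The algorithm is unchanged and no hypothesis is added.

Second, the same setup gives the Nash characterization and the suboptimality bound in a few lines each (Theorems \ref{thm: nash} and \ref{thm: subopt}).

Third, the argument has two by-products. It bounds the expected suboptimality after a fixed number of iterations (Corollary \ref{cor: rate}), and it covers convex and mixed fleets without a separate convergence proof (Remark \ref{rem: convex}).

\section{Problem formulation}
\subsection{The load balancing problem}
Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2[0,T]$. We are given a base load $b\in L^2[0,T]$ and $n\geq2$ elastic loads. Load $i$ chooses a profile $x_i$ from a nonempty compact set $\hX_i\subset L^2[0,T]$ of diameter $D_i$. The problem is
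\[
\textbf{LB:}\quad \min~ L(x):=\Big\|b+\sum_{i=1}^n x_i\Big\|^2
\quad\text{over } x\in\hX:=\hX_1\times\cdots\times\hX_n .
\]
Let $L^*$ be its optimal value. The distance between $x,y\in\hX$ is $(\sum_i\|x_i-y_i\|^2)^{1/2}$.

\subsection{Application to EV charging}
The admissible profiles of an EV are time shifts of one pattern, so they have equal norms. We keep the label that this assumption has in \cite{GTL14}.
\begin{itemize}
\addtolength{\itemindent}{0.4cm}
\item[A4)] For each $i$ there is a constant $Y_i$ with $\|y_i\|^2=Y_i$ for all $y_i\in\hX_i$.
\end{itemize}
It is in force everywhere except in Remark \ref{rem: convex}.

\begin{remark}
In \cite{GTL14} the sets $\hX_i$ are compact in $\mathcal{C}[0,T]$, and hence in $L^2[0,T]$. Three further assumptions are made there: bounded rate (A1), bounded ramp rate (A2), and fixed total energy (A3). The theorems below do not need them.
\end{remark}

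\section{Distributed algorithm}

\subsection*{\bf Algorithm statement}
We recall \cite[Algorithm 2]{GTL14}. Fix $c_1,\ldots,c_n>0$, put $C:=\sum_jc_j$, and start from $x^{(0)}=0$. One iteration turns $x=x^{(k)}$ into $x^+=x^{(k+1)}$ as follows.
\begin{enumerate}
\item A coordinator broadcasts $g:=d/C$, where $d:=b+\sum_jx_j$.
\item Load $i$ selects, among all probability distributions $P$ of a profile $y_i\in\hX_i$, a minimizer\footnote{A minimizer exists: the distributions on $\hX_i$ form a weakly compact set, and \eqref{rule} is the sum of a single and a double integral of continuous functions. Ties may be broken in any measurable way.} $P_i$ of
\begin{equation}\label{rule}
2c_i\ip{\frac{Cg-x_i}{C-c_i}}{\Ex_P[y_i]}+\big\|\Ex_P[y_i]-x_i\big\|^2 .
\end{equation}
\item The loads draw $x_i^+\sim P_i$, independently given the past.
\end{enumerate}
As in \cite{GTL14}, convergence refers to the sequence generated without a stopping test. Note that $x^{(k)}\in\hX$ for all $k\geq1$.

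\subsection*{\bf Nash gap and descent}
Let $x\in\hX$. If load $i$ alone switches to $y_i\in\hX_i$, then $L$ changes by
\begin{equation}\label{delta}
\Delta_i(x,y_i):=2\ip{d}{y_i-x_i}+\|y_i-x_i\|^2 .
\end{equation}
If all loads switch at once, expanding the square gives
\begin{equation}\label{expand}
L(y)-L(x)=\sum_i\Delta_i(x,y_i)+\sum_{i\neq j}\ip{y_i-x_i}{y_j-x_j},
\end{equation}
where the last sum is over ordered pairs.

By A4, $\|y_i-x_i\|^2=-2\ip{x_i}{y_i-x_i}$, so $\Delta_i(x,y_i)=2\ip{d-x_i}{y_i-x_i}$. This expresses both the algorithm and the game of \cite{GTL14} in terms of $\Delta_i$.
\begin{itemize}
\item Multiply \eqref{rule} by $w_i:=\sum_{j\neq i}c_j/c_i>0$ and subtract the constant $2\ip{d-x_i}{x_i}$. We find that $P_i$ minimizes
\begin{equation}\label{J}
J_i(P):=\Ex_P[\Delta_i(x,y_i)]+w_i\big\|\Ex_P[y_i-x_i]\big\|^2 .
\end{equation}
\item In the \emph{charging game}, load $i$ pays $\langle b+\sum_jx_j,\,x_i\rangle$. After a unilateral switch to $y_i$ it pays $\ip{d-x_i}{y_i}+Y_i$, so its payment changes by $\Delta_i(x,y_i)/2$.
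\end{itemize}
Define the \emph{Nash gap}
\[
G(x):=-\sum_i\,\min_{y_i\in\hX_i}\Delta_i(x,y_i).
\]
Since $\Delta_i(x,x_i)=0$, the gap is nonnegative and vanishes exactly at the Nash equilibria of the charging game. It is continuous, because each $\Delta_i$ is uniformly continuous on the compact set $\hX\times\hX_i$. Put $K:=\sum_iw_iD_i^2$, and fix any $M>0$ with $M\geq K$ and $M\geq\max_{\hX}G$.

\begin{proposition}\label{prop: descent}
For every $x\in\hX$ and every choice of the minimizers $P_i$,
\begin{equation}\label{descent}
\Ex[L(x^+)]\leq L(x)-\theta G(x)+\theta^2K,\qquad 0\leq\theta\leq1 .
\end{equation}
In particular,
\begin{equation}\label{square}
\Ex[L(x^+)]\leq L(x)-\frac{G(x)^2}{4M}.
\end{equation}
\end{proposition}
Thus the progress of an iteration is bounded below by a continuous function of $x$ that does not involve the distributions $P_i$. Appendix \ref{app: descent} contains the proof.

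\subsection*{\bf Stationary profiles and optimality}
\begin{definition}
A profile $x\in\hX$ is stationary if an iteration from $x$ gives $x^+=x$ almost surely. The set of stationary profiles is denoted by $\hS$.
\end{definition}

\begin{theorem}[{\cite[Theorem 3]{GTL14}}]\label{thm: nash}
We have $\hS=\{x\in\hX: G(x)=0\}$. In other words, the stationary profiles are the Nash equilibria of the charging game.
\end{theorem}
The proof, in Appendix \ref{app: nash}, holds for every choice of minimizers, so $\hS$ does not depend on how ties are broken.

\begin{theorem}[{cf.\ \cite[Theorem 4]{GTL14}}]\label{thm: subopt}
Every $x\in\hX$ satisfies
\begin{equation}\label{subopt}
L(x)-L^*\leq G(x)+\sum_iD_i^2 .
\end{equation}
For $x\in\hS$ this gives $L(x)-L^*\leq4\sum_iY_i$. The constant $4$ improves to $2$ if all admissible profiles are nonnegative.
\end{theorem}
See Appendix \ref{app: subopt} for the proof. To read the bound as a ratio, suppose that $\int_0^Tb\geq0$, that $Y_i\leq\beta$ for all $i$, and that every admissible profile has integral at least $\alpha>0$. Then $L^*\geq n^2\alpha^2/T$ by the Cauchy--Schwarz inequality. Every stationary profile therefore has relative error at most $4\beta T/(\alpha^2n)$.

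\subsection*{\bf Convergence}
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem 5 and Corollary 2]{GTL14}}]\label{thm: convergence}
The set $\hS$ is nonempty, and almost surely
\[
\dist(x^{(k)},\hS)\rightarrow0\quad\text{as }k\rightarrow\infty .
\]
If every $\hX_i$ is finite, then almost surely the iterates reach a point of $\hS$ after finitely many iterations and remain at that point.
\end{theorem}
The proof, in Appendix \ref{app: convergence}, consists of summing \eqref{square}. Using \eqref{descent} instead gives a guarantee for a run that is stopped early.

\begin{corollary}\label{cor: rate}
For $k\geq2$,
\[
\Ex[L(x^{(k)})]-L^*\leq\sum_iD_i^2+\frac{4K}{k}.
\]
\end{corollary}
This is shown in Appendix \ref{app: rate}. If the $c_i$ are equal, then $K=(n-1)\sum_iD_i^2$. Under the conditions stated after Theorem \ref{thm: subopt}, the expected relative error is then $O(1/n+1/k)$.

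\subsection*{\bf Connection to prior work}
The proof in \cite{GTL14} compares $P_i$ only with staying put, which is the case $\theta=0$ of \eqref{descent}. This shows that the drift $\Ex[L(x^+)]-L(x)$ is nonpositive but says nothing about its size. Three further arguments are then used.
\begin{enumerate}
\item A stochastic LaSalle principle for Markov processes is proved \cite[Lemma 2]{GTL14}. Applying it also requires the drift to be continuous in $x$. That is a stability property of the subproblems \eqref{rule}, and it is not checked there.
\item The states of zero drift are identified through an equality case and a lemma on distributions over a sphere \cite[Lemma 1]{GTL14}.
\item Stationary profiles are matched with Nash equilibria through first-order conditions on the convex hulls of the $\hX_i$ and a uniqueness argument \cite[Appendix C]{GTL14}.
\end{enumerate}
Allowing $\theta>0$ costs one line. It reduces the first argument to a telescoping sum, with no stability question, and it shows at once that stationary profiles are equilibria. The converse is read off from \eqref{J}, so the second and third arguments are no longer needed.

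\begin{remark}\label{rem: convex}
We use A4 only to rewrite the algorithm and the game in terms of $\Delta_i$, and to bound $D_i^2$ in terms of $Y_i$. For arbitrary compact sets, the rule ``minimize $J_i$ and sample'' therefore converges almost surely to the zero set of $G$, that is, to the profiles at which no single load can lower $L$.

This rule also contains the convex algorithm of \cite{GTL14}. With $u=y_i-x_i$ and $m=\Ex_P[u]$,
\[
J_i(P)=2\ip{d}{m}+\frac{C}{c_i}\|m\|^2+\Ex_P\|u-m\|^2 .
\]
If $\hX_i$ is convex, it contains the mean of every $P$. The minimizer of $J_i$ is then the point mass at the minimizer of $2c_i\ip{g}{y_i}+\|y_i-x_i\|^2$ over $\hX_i$, which is the update in \cite[Algorithm 1]{GTL14}. Fleets that mix the two algorithms are thus covered.

If all the $\hX_i$ are convex and $G(x)=0$, divide $\Delta_i(x,x_i+\theta(y_i-x_i))\geq0$ by $\theta$ and let $\theta\downarrow0$. This gives $\ip{d}{y_i-x_i}\geq0$ for all $i$ and $y_i\in\hX_i$, so $x$ minimizes the convex function $L$. We recover \cite[Theorem 1]{GTL14}.
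\end{remark}

\section{Case study}
A small example shows that \eqref{descent} can hold with equality. Take $b=0$, $n=2$, $c_1=c_2$, and $\hX_1=\hX_2=\{p,q\}$, where $p$ and $q$ are nonoverlapping shifts of a pulse of norm $1$. At $x=(p,p)$ we have $L(x)=G(x)=K=4$. A load that moves with probability $\theta$ has $J_i=-2\theta+2\theta^2$, so each load moves with probability $1/2$. The objective then falls to $2$ with probability $1/2$ and otherwise stays at $4$. Hence $\Ex[L(x^+)]=3$, which is the right side of \eqref{descent} at $\theta=1/2$.

\section{Conclusions}
In the algorithm of Gan, Topcu, and Low, each load does at least as well in its own subproblem as a coin toss between staying put and playing a best response. This comparison makes the squared Nash gaps summable, which proves their convergence theorem for all compact constraint sets of constant norm. It also yields a bound on the expected suboptimality after any given number of iterations.

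\appendices

\section{Proof of Proposition \ref{prop: descent}}\label{app: descent}
Let $m_i:=\Ex[x_i^+-x_i]$ and take expectations in \eqref{expand} with $y=x^+$. By independence and the inequality $2\ip{m_i}{m_j}\leq\frac{c_j}{c_i}\|m_i\|^2+\frac{c_i}{c_j}\|m_j\|^2$,
\[
\Ex[L(x^+)]-L(x)=\sum_i\Ex[\Delta_i(x,x_i^+)]+\sum_{i\neq j}\ip{m_i}{m_j}\leq\sum_iJ_i(P_i).
\]
Let $z_i$ minimize $\Delta_i(x,\cdot)$ over $\hX_i$. Let $Q_i$ be the distribution that picks $z_i$ with probability $\theta$ and $x_i$ otherwise. Since $P_i$ minimizes $J_i$,
\[
\sum_iJ_i(P_i)\leq\sum_iJ_i(Q_i)=\sum_i\Big(\theta\Delta_i(x,z_i)+\theta^2w_i\|z_i-x_i\|^2\Big)\leq-\theta G(x)+\theta^2K .
\]
This is \eqref{descent}. For \eqref{square}, take $\theta=G(x)/(2M)\in[0,1]$ and use $K\leq M$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm: nash}}\label{app: nash}
If $x$ is stationary, then $\Ex[L(x^+)]=L(x)$, and \eqref{square} gives $G(x)=0$.

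Conversely, let $G(x)=0$, so that $\Delta_i(x,\cdot)\geq0$ for every $i$. Both terms of $J_i(P_i)$ in \eqref{J} are then nonnegative. Their sum is at most $0$, the value of staying put, so both vanish. By \eqref{delta},
\[
\Ex\|x_i^+-x_i\|^2=\Ex[\Delta_i(x,x_i^+)]-2\ip{d}{\Ex[x_i^+-x_i]}=0 .
\]
Hence $x^+=x$ almost surely. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm: subopt}}\label{app: subopt}
Apply \eqref{expand} with $y$ a minimizer of $L$. The first sum is at least $-G(x)$. The second equals $\|\sum_i(y_i-x_i)\|^2-\sum_i\|y_i-x_i\|^2$, which is at least $-\sum_iD_i^2$. This proves \eqref{subopt}.

On $\hS$ we have $G=0$ by Theorem \ref{thm: nash}. For $p,q\in\hX_i$, A4 gives $\|p-q\|^2=2Y_i-2\ip{p}{q}$. Therefore $D_i^2\leq4Y_i$ in general, and $D_i^2\leq2Y_i$ when the profiles are nonnegative. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm: convergence}}\label{app: convergence}
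For each $k\geq1$, apply \eqref{square} at $x=x^{(k)}$, conditionally on the past. Take expectations and sum over $k$. The values of $L$ telescope and $L\geq0$, so
\[
\Ex\Big[\sum_{k\geq1}G(x^{(k)})^2\Big]\leq4M\,\Ex[L(x^{(1)})]<\infty .
\]
Hence $G(x^{(k)})\rightarrow0$ almost surely. On such a sample path, every subsequence of $(x^{(k)})$ has a limit point in the compact set $\hX$. This point is a zero of the continuous function $G$, and so lies in $\hS$ by Theorem \ref{thm: nash}. Thus $\hS$ is nonempty, and no subsequence stays a positive distance from it. That is, $\dist(x^{(k)},\hS)\rightarrow0$.

If $\hX$ is finite, then $G$ takes finitely many values, so $G(x^{(k)})=0$ for some finite $k$. That iterate is stationary, and almost surely all later iterates equal it. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor: rate}}\label{app: rate}
Put $e_k:=\Ex[L(x^{(k)})]-L^*-\sum_iD_i^2$ for $k\geq1$. By \eqref{subopt}, $\Ex[G(x^{(k)})]\geq e_k$. So \eqref{descent} gives the Frank--Wolfe recursion $e_{k+1}\leq(1-\theta)e_k+\theta^2K$. Choose $\theta=2/(k+1)$ and multiply by $k(k+1)$ to obtain
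\[
k(k+1)e_{k+1}\leq(k-1)k\,e_k+4K .
\]
By induction from $k=1$, we have $(k-1)k\,e_k\leq4K(k-1)$. Hence $e_k\leq4K/k$ for $k\geq2$. \hfill$\blacksquare$

\end{document}
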